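# Second-Order Calibration of the Ensemble Kalman Filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a model within distance $\varepsilon$ of an affine one, the ensemble Kalman filter with $N$ members is known to approximate the filtering distribution with error $O(\varepsilon+N^{-1/2})$ over a fixed number of steps. The Kalman filter that ignores the nonlinearity does as well, so this bound does not show that the ensemble extracts any correct information from the nonlinear model. We prove that it does. The statistics that the perturbed-observation filter assigns to its own errors are correct to order $\varepsilon^2+1/N$, uniformly in time. This covers bias, spread, higher moments, the coverage of prediction intervals and rank histograms. The linear part need only be detectable, and the observation map may be nonlinear and discontinuous. The rate is sharp for moments, whereas square root and Gaussian filters can be miscalibrated at order $\varepsilon$. We also prove calibration beyond first order for fully nonlinear, possibly chaotic, models with small noise.

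## 1. Introduction

### 1.1 Literature Review, Contributions and Outline

The ensemble Kalman filter [10] estimates the state of a partially observed system with $N$ equally weighted simulations. Its users read the scatter of these simulations as a probabilistic statement about the error. For linear Gaussian models this reading is justified as $N\to\infty$ [19], and a long-time theory now exists. Del Moral, Nasri and Rémillard [9] bound the fluctuations of the sample covariance by $N^{-1/2}$ and its bias by $1/N$, uniformly in time. Localized filters are treated in [7], and non-Gaussian initial laws in [15]. For nonlinear models the large ensemble limit is generally not the filtering distribution; the laws on which one analysis step is exact are studied in [16]. Long-time tracking of chaotic signals by the ensemble mean is proved in [22].

The work closest to ours is that of Carrillo, Hoffmann, Stuart and Vaes [6] and of Calvello, Monmarché, Stuart and Vaes [5]. For linear observations and Lipschitz dynamics within $\varepsilon$ of an affine map, [5, Theorem 2.4] bounds the error relative to the true filter at time $J$ by $C_J(\varepsilon+N^{-1/2})$. First-order bounds of this kind cannot distinguish the ensemble method from simpler ones. By [5, Lemma C.3], the Kalman filter of the affine model, which never evaluates the nonlinearity, also has error $O(\varepsilon)$. Time-uniform bounds of nearly first order for a linearized Kalman filter appear in [8]. Moreover, as we show below, the order $\varepsilon$ cannot be improved. These results therefore leave open whether the non-Gaussian shape of the ensemble is meaningful.

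We answer this question using *calibration*, the criterion by which ensemble forecasts are verified [2, 11, 13]. An ensemble is calibrated if the truth falls below its $\alpha$-quantile with probability $\alpha$, and if the error of its mean has the same statistics as the deviations of its members. Our contributions are as follows.

1. Theorem 2.1 shows that, up to a second-order remainder, the error created in each assimilation cycle is a martingale difference.
2. Theorem 2.2 shows that for near-linear detectable models the calibration error is $O(\varepsilon^2+1/N)$, uniformly in time. The same bound holds, up to sampling error, for the rank histogram of a single run.
3. Theorem 2.4 treats fully nonlinear models with noise amplitude $\varepsilon$, over times polynomial in $1/\varepsilon$. The calibration error is always of higher than first order. It is $O(\varepsilon^2+1/N)$ under a rate condition that is automatic for scalar signals.
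4. Proposition 2.6 gives matching lower bounds for moments, and shows that square root and Gaussian filters do not share the second-order property.

Several ideas behind these results are not new. The meteorological literature contains the observation that a perturbed-observation analysis simulates the estimation error averaged over the data, rather than the posterior [4, 14, 24]. Differences between stochastic and square root filters under non-Gaussianity are studied in [18, 20]. Our conclusion is analogous to the second-order correctness of the bootstrap [12, 23]. Our moment bounds use the covariance-weighted Lyapunov function of Kalman filter theory [1, 15] and inverse Wishart moments, as in [9].

The new difficulty is that the one-step observation cannot be iterated exactly. The dynamics of the error depends on the current estimate, which depends on earlier errors. We show that this feedback, and the feedback through the sample gain, act only at second order and do not accumulate.

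Subsections 1.2 and 1.3 fix the setting. Section 2 contains the main results, and Section 3 discusses their limits. The supporting lemmas are proved in the appendices.

### 1.2 Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $|x|_S=|S^{-1/2}x|$, and $\preceq$ for the order on symmetric matrices. The integral of $f$ against $\mu$ is $\mu[f]$, and $\Phi$ is the standard normal distribution function. For $r\ge0$ and $\phi\in C^2$, set
$$g_r(x)=(1+|x|)^r,\qquad [\phi]_r=\sup_x\frac{|\nabla\phi(x)|+\|\nabla^2\phi(x)\|}{g_r(x)} .$$
A bound on $|\nabla F|$ means that $F$ is locally Lipschitz and the bound holds almost everywhere.

Throughout, $\varepsilon\in(0,1]$ and
$$\delta=\varepsilon+N^{-1/2}.$$
The positive constants $C,c,\delta_0$ depend on the fixed parameters of a statement. They never depend on $\varepsilon$, $N$, the time or the member index. For a random variable $X$ with $L^p$ norm $\|X\|_p$, we write $X=O_p(a)$ if $\|X\|_p\le Ca$ whenever $\delta\le\delta_0$. We write $X=O(a)$ if this holds for every finite $p$, with $C$ and $\delta_0$ depending on $p$. Each theorem uses finitely many values of $p$.

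By Hölder's inequality, $O(a)O(b)=O(ab)$ and $O(a)O_{3/2}(b)=O_1(ab)$. We use the Marcinkiewicz–Zygmund inequality in the following form: an average of $N$ conditionally independent, conditionally centred variables, each $O(a)$, is $O(aN^{-1/2})$.

### 1.3 Filtering Distribution

The signal in $\mathbb R^{d_u}$ and the data in $\mathbb R^{d_y}$ satisfy
$$u^\dagger_{j+1}=\Psi(u^\dagger_j)+\xi^\dagger_j,\qquad y^\dagger_{j+1}=h(u^\dagger_{j+1})+\eta^\dagger_{j+1}. \tag{1.1}$$
The *inputs* $u_0^\dagger\sim\mathcal N(m_0,C_0)$, $\xi_j^\dagger\sim\mathcal N(0,\Sigma)$ and $\eta_j^\dagger\sim\mathcal N(0,\Gamma)$ are independent, and $C_0,\Sigma,\Gamma\succ0$. Let $\mathcal Y_j=\sigma(y_1^\dagger,\dots,y_j^\dagger)$. The filtering distribution is $\mu_j=\mathrm{Law}(u_j^\dagger\mid\mathcal Y_j)$. In contrast to [5], we keep the data random, and all expectations include them.

We also need the Kalman recursion. Given matrices $M_j,H_j$, consider the linear step
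$$\hat e=M_je+\xi,\qquad z=H_j\hat e+\eta, \tag{1.2}$$
with independent noises as above. Let $S_j(P)$ be the covariance of $(\hat e,z)$ when $e$ has covariance $P$. The covariance of $\hat e-Kz$ is then
$$\mathcal R_j(P,K)=(I,-K)S_j(P)(I,-K)^{\mathsf T}=A_j(K)PA_j(K)^{\mathsf T}+Q_j(K),$$
where
$$A_j(K)=(I-KH_j)M_j,\qquad Q_j(K)=(I-KH_j)\Sigma(I-KH_j)^{\mathsf T}+K\Gamma K^{\mathsf T}.$$
For a symmetric block matrix $S$ with $S_{22}\succ0$, the map $K\mapsto(I,-K)S(I,-K)^{\mathsf T}$ is minimized in the order $\preceq$ at $K=S_{12}S_{22}^{-1}$. Put $\mathcal R_j(P)=\min_K\mathcal R_j(P,K)$ and $C_{j+1}=\mathcal R_j(C_j)$. Let $K_j$ be the corresponding minimizer, and set $A_j=A_j(K_j)$ and $\gamma_j=\mathcal N(0,C_j)$. Then
$$e\sim\gamma_j\quad\Longrightarrow\quad \hat e-K_jz\sim\gamma_{j+1}\ \text{ and }\ \hat e-K_jz\text{ is independent of }z. \tag{1.3}$$
Integrating over the noises in (1.2) defines the operators
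$$\mathsf S_j\chi(e)=\mathbb E\,\chi(\hat e,z),\qquad \mathsf R_j\psi(e)=\mathbb E\,\psi(\hat e-K_jz).$$

## 2. The Ensemble Kalman Filter

Subsection 2.1 defines the algorithm, the calibration statistics and the assumptions. Subsection 2.2 proves a one-step cancellation theorem. It is applied to near-linear models in Subsection 2.3 and to small noise in Subsection 2.4. Subsection 2.5 gives the lower bounds.

### 2.1 The Algorithm

We study the filter of [5], without inflation or any other modification. Each member $i=1,\dots,N$ has its own independent copy $(u_0^i,\xi^i_j,\eta^i_j)$ of the inputs, and
$$
\begin{aligned}
\hat u^i_{j+1}&=\Psi(u^i_j)+\xi^i_j,\qquad \hat y^i_{j+1}=h(\hat u^i_{j+1})+\eta^i_{j+1},\\
u^i_{j+1}&=\hat u^i_{j+1}+K^N_j\,(y^\dagger_{j+1}-\hat y^i_{j+1}),\qquad K_j^N=\mathcal C^{uh}(\mathcal C^{hh}+\Gamma)^{-1}.
\end{aligned}\tag{2.1}
$$
We write $\langle x\rangle=N^{-1}\sum_{i=1}^Nx^i$ and $\mathrm{Cov}(x)=\langle xx^{\mathsf T}\rangle-\langle x\rangle\langle x\rangle^{\mathsf T}$. The notation $\mathrm{Cov}(x,y)$ means the full covariance of the stacked vector. In (2.1), $\mathcal C^{uh}$ and $\mathcal C^{hh}$ are blocks of $\mathrm{Cov}(\hat u_{j+1},h(\hat u_{j+1}))$. The ensemble defines the measure $\mu_j^{\rm EK}[\phi]=\langle\phi(u_j)\rangle$.

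The value $N=\infty$ denotes the mean field filter. It has one member, and $\langle\cdot\rangle$ integrates over that member's inputs with the data held fixed.

For finite $N$, let $\mathcal F_j$ be generated by $\mathcal Y_j$ and the members' inputs used up to time $j$. For $N=\infty$, let $\mathcal F_j=\mathcal Y_j$. In both cases $\mu_j=\mathrm{Law}(u_j^\dagger\mid\mathcal F_j)$.

We measure calibration with two statistics. The first compares the actual error of the ensemble mean with the errors that the ensemble predicts:
$$D_j(\phi)=\phi\bigl(u^\dagger_j-\langle u_j\rangle\bigr)-\bigl\langle\phi(u_j-\langle u_j\rangle)\bigr\rangle .$$
Linear, quadratic and cubic $\phi$ test bias, spread and skewness.

For the second, fix $\alpha\in(0,1)$ and a nonzero functional $\ell(u,y)=v\cdot u+v'\cdot y$. Set
$$q_j=\inf\bigl\{x:\langle\mathbf 1\{\ell(\hat u_j,\hat y_j)\le x\}\rangle\ge\alpha\bigr\},\qquad \mathcal I_j=\mathbf 1\{\ell(u^\dagger_j,y^\dagger_j)\le q_j\}-\alpha .$$
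Thus $\mathbb E\,\mathcal I_j$ is the coverage error of the forecast $\alpha$-quantile. It is also the departure of the cumulative rank histogram from uniformity at level $\alpha$.

We consider two classes of models.

**Assumption L (near-linear).**

- (L1) There are affine maps $\Psi_0,h_0$, with linear parts $M,H$, such that $\sup|\Psi-\Psi_0|\le\varepsilon$ and $\sup|h-h_0|\le\varepsilon$.
- (L2) The pair $(M,H)$ is detectable: $(I-KH)M$ has spectral radius less than $1$ for some $K$.
- (L3) The map $\Psi$ is Lipschitz with constant $\ell_\Psi$, and $h$ is Borel.

**Assumption S (small noise).**

- (S1) The covariances $C_0,\Sigma,\Gamma$ in (1.1) and (2.1) are replaced by $\varepsilon^2C_0,\varepsilon^2\Sigma,\varepsilon^2\Gamma$. The maps $\Psi,h$ are fixed and $C^2$, with bounded first and second derivatives.
- (S2) For some $r_0>0$, call a sequence starting at $m_0$ a *pseudo-orbit* if $|m_{j+1}-\Psi(m_j)|\le r_0$ for all $j$. The unscaled Kalman covariances $C_j$ associated with $M_j=D\Psi(m_j)$ and $H_j=Dh(\Psi(m_j))$ are bounded, uniformly over $j$ and over pseudo-orbits.

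Condition (S2) is of the type customary for extended Kalman filters [21].

### 2.2 Cancellation Theorem: One Assimilation Cycle

Give the signal the index $0$, so that $u^0_j=\hat u^0_j=u_j^\dagger$ and $\hat y^0_j=y^\dagger_j$. Then (2.1) also holds for $i=0$: the signal is a member whose simulated observation equals the data.

Under Assumption L, run the Kalman filter of the affine model on the actual data:
$$\hat m_{j+1}=\Psi_0(m_j),\qquad m_{j+1}=\hat m_{j+1}+K_j\bigl(y^\dagger_{j+1}-h_0(\hat m_{j+1})\bigr).$$
Define the deviations $e^i_j=u^i_j-m_j$, $\hat e^i_j=\hat u^i_j-\hat m_j$ and $z^i_j=\hat y^i_j-h_0(\hat m_j)$. For $i=0,\dots,N$ they satisfy
$$
\begin{aligned}
\hat e^i_{j+1}&=M_je^i_j+f_j(e^i_j)+\xi^i_j,\qquad z^i_{j+1}=H_j\hat e^i_{j+1}+k_j(\hat e^i_{j+1})+\eta^i_{j+1},\\
e^i_{j+1}&=\hat e^i_{j+1}-K_jz^i_{j+1}+B_j(z^0_{j+1}-z^i_{j+1}),\qquad B_j=K_j^N-K_j .
\end{aligned}\tag{2.2}
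$$
Here $M_j=M$, $H_j=H$, $f_j=(\Psi-\Psi_0)(m_j+\cdot)$ and $k_j=(h-h_0)(\hat m_{j+1}+\cdot)$. The $e_0^i$ are independent with law $\gamma_0$, and
$$K_j^N=\tilde S_{12}\tilde S_{22}^{-1},\qquad \tilde S=\mathrm{Cov}(\hat e_{j+1},z_{j+1}-\eta_{j+1})+\mathrm{diag}(0,\Gamma). \tag{2.3}$$

To cover small noise as well, we study (2.2)–(2.3) in its own right, with $\mathcal Y_j=\sigma(z_1^0,\dots,z_j^0)$.

**Assumption F (moving frame).** The coefficients $M_j,H_j,f_j,k_j$ are $\mathcal Y_j$-measurable. A constant $\kappa$ bounds $\|M_j\|$, $\|H_j\|$, $\|C_j\|$ and the Lipschitz constant of $f_j$, and
$$|f_j(e)|+|k_j(e)|\le\kappa\min\{\sqrt\varepsilon,\ \varepsilon g_2(e)\}.$$

Assumption L implies Assumption F. Indeed, $C_{j+1}\preceq\mathcal R_j(C_j,K)$ for the matrix $K$ in (L2), so $C_j$ is bounded.

The process $(e^0,z^0)$ does not depend on the members' inputs. Hence $\pi_j:=\mathrm{Law}(e^0_j\mid\mathcal Y_j)$ equals $\mathrm{Law}(e^0_j\mid\mathcal F_j)$. The error of the ensemble relative to the true filter is
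$$\Delta_j[\psi]=\pi_j[\psi]-\langle\psi(e_j)\rangle .$$

**Theorem 2.1 (Cancellation: One Assimilation Cycle).** *Suppose Assumption F holds. For every $\mathcal Y_j$-measurable random function $\psi$ with $[\psi]_r\le1$,*
$$\mathbb E\bigl[\Delta_{j+1}[\psi]\mid\mathcal F_j\bigr]=\Delta_j[\mathsf R_j\psi]+O_1(\delta^2).$$

The proof uses four facts established in Appendix B. In the last two, $\chi$ is any $\mathcal Y_j$-measurable random Borel function with $|\chi|\le g_r$.

1. The variables $e^i_j,\hat e^i_j,z^i_j$ are $O(1)$, and $B_j=O(\delta)$. See Lemma B.1.
2. The true filter and the ensemble are both close to $\gamma_j$ at first order. In particular, for $\mathcal Y_\infty$-measurable $\psi$ with $|\nabla\psi|\le g_r$,
$$\Delta_j[\psi]=O_{3/2}(\delta). \tag{2.4}$$
See Lemmas B.2 and B.3, applied to $\psi-\psi(0)$.
3. The forecast ensemble satisfies $\langle\chi(\hat e_{j+1},z_{j+1})\rangle=\gamma_j[\mathsf S_j\chi]+O(\delta)$. See Lemma B.3.
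4. The nonlinearity has the same first-order effect on the signal and on the ensemble:
$$\mathbb E\bigl[\chi(\hat e^0_{j+1},z^0_{j+1})-\langle\chi(\hat e_{j+1},z_{j+1})\rangle\mid\mathcal F_j\bigr]=\Delta_j[\mathsf S_j\chi]+O_1(\delta^2). \tag{2.5}$$
See Lemma B.4.

*Proof of Theorem 2.1.* We may assume $\psi(0)=0$, and we omit the index $j+1$ on $\hat e$ and $z$. Put
$$\chi(\hat e,z)=\psi(\hat e-K_jz),\qquad \chi'(\hat e,z)=(\nabla\psi)(\hat e-K_jz).$$
The left side in the theorem is the conditional expectation of $\psi(e^0_{j+1})-\langle\psi(e_{j+1})\rangle$ given $\mathcal F_j$. By (2.2), Taylor's formula and item 1, this variable equals
$$\bigl(\chi(\hat e^0,z^0)-\langle\chi\rangle\bigr)+\operatorname{tr}\bigl(B_j\langle z\chi'^{\mathsf T}\rangle\bigr)-\langle\chi'\rangle^{\mathsf T}B_jz^0+O(\delta^2).$$
Since $\mathsf S_j\chi=\mathsf R_j\psi$, item 4 shows that the first term contributes $\Delta_j[\mathsf R_j\psi]+O_1(\delta^2)$.

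By the independence in (1.3), $\gamma_j[\mathsf S_j(z\chi'^{\mathsf T})]=0$. Item 3 therefore gives $\langle z\chi'^{\mathsf T}\rangle=O(\delta)$, so the second term is $O(\delta^2)$.

In the third term, the factor $\langle\chi'\rangle^{\mathsf T}B_j=O(\delta)$ is conditionally independent of $z^0$ given $\mathcal F_j$. By Lemma B.2,
$$\mathbb E[z^0\mid\mathcal F_j]=H_jM_j\,\pi_j[e]+O(\varepsilon)=O_{3/2}(\varepsilon).$$
The third term thus contributes $O_1(\delta^2)$. ∎

### 2.3 Calibration Estimate: Near-Linear Models

**Theorem 2.2 (Calibration: Near-Linear Models).** *Suppose Assumption L holds, and fix $r$, $\alpha$ and $\ell$. There are $C,\delta_0>0$ and $\rho\in(0,1)$, depending only on these and on $M,H,C_0,\Sigma,\Gamma,\ell_\Psi$, with the following properties. If $\delta\le\delta_0$, with $N=\infty$ allowed, and $[\phi]_r\le1$, then*
$$\sup_{j\ge0}\Bigl(|\mathbb E\,D_j(\phi)|+|\mathbb E\,\mathcal I_{j+1}|\Bigr)\le C\Bigl(\varepsilon^2+\frac1N\Bigr). \tag{2.6}$$
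*For $T=D_j(\phi)$ or $T=\mathcal I_{j+1}$, and $0\le n\le j$,*
$$\bigl\|\mathbb E[T\mid\mathcal F_{j-n}]\bigr\|_1\le C(\delta^2+\delta\rho^n). \tag{2.7}$$
*If $v=0$, so that $\mathcal I_j$ can be computed from the data and the ensemble, then for every $J\ge1$*
$$\mathbb E\,\Bigl|\frac1J\sum_{j=1}^J\mathcal I_j\Bigr|\le C\Bigl(\varepsilon^2+\frac1N+\frac1{\sqrt J}\Bigr). \tag{2.8}$$

*Proof.* **Step 1. Reduction to $\Delta_j$.** Lemma B.3 gives $\langle e_j\rangle=O(\delta)$. By Taylor's formula and (2.4),
$$\mathbb E[D_j(\phi)\mid\mathcal F_j]=\Delta_j[\phi(\cdot-\langle e_j\rangle)]=\Delta_j[\phi]-\langle e_j\rangle\cdot\Delta_j[\nabla\phi]+O(\delta^2)=\Delta_j[\phi]+O_1(\delta^2).$$
Lemma C.1 gives the corresponding formula for $\mathcal I_{j+1}$. Under Assumption L the matrices $M_j,H_j,C_j$ are deterministic. So in both cases
$$\mathbb E[T\mid\mathcal F_j]=\Delta_j[\psi]+O_1(\delta^2)$$
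for a deterministic $\psi$ with $[\psi]_r\le C$.

**Step 2. Iteration.** Let $\psi_j=\psi$ and $\psi_l=\mathsf R_l\psi_{l+1}$. Then
$$\psi_l(e)=\mathbb E\,\psi(A_{j-1}\cdots A_le+\zeta),$$
where $\zeta$ is a centred Gaussian with covariance at most $C_j$. Lemma A.2 gives $[\psi_l]_r\le C\rho^{j-l}$ with $\rho=\sqrt\theta$. Apply Theorem 2.1 to $\psi_j,\psi_{j-1},\dots,\psi_{l+1}$ in turn. The remainders form a geometric series, so
$$\mathbb E[T\mid\mathcal F_l]=\Delta_l[\psi_l]+O_1(\delta^2),\qquad 0\le l\le j .$$
Together with (2.4), this proves (2.7). Since $\mathbb E\,\Delta_0[\psi_0]=0$, it also proves (2.6).

**Step 3. Time averages.** Let $\mathcal F_l$ be trivial for $l<0$. By (2.6), the bound (2.7) then holds for all $n\ge0$. When $v=0$, the variable $\mathcal I_{j+1}$ is $\mathcal F_{j+1}$-measurable, so
$$\mathcal I_{j+1}=\sum_{m=0}^n\bigl(\mathbb E[\mathcal I_{j+1}\mid\mathcal F_{j+1-m}]-\mathbb E[\mathcal I_{j+1}\mid\mathcal F_{j-m}]\bigr)+\mathbb E[\mathcal I_{j+1}\mid\mathcal F_{j-n}].$$
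For fixed $m$, the summands are bounded martingale differences in $j$. For $m\ge1$ their $L^1$ norm is at most $C\delta$, so their $L^2$ norm is at most $C\sqrt\delta$. The left side of (2.8) is therefore at most
$$C(1+n\sqrt\delta)J^{-1/2}+C(\delta^2+\delta\rho^n).$$
Take $n=\lceil\log\delta/\log\rho\rceil$. ∎

**Remark 2.3.** An uninformative forecast can be calibrated [11, 13]. That is not what happens here: by (2.4), $\mu_j^{\rm EK}[\phi]-\mu_j[\phi]=O_{3/2}(\delta)$ for Lipschitz $\phi$, uniformly in $j$. Also, the Lipschitz condition in (L3) is used only for the sampling fluctuation in Lemma B.4. For $N=\infty$ it suffices that $\Psi$ be Borel.

### 2.4 Calibration Estimate: Nonlinear Models with Small Noise

Under Assumption S the linearization depends on the data, and chaos amplifies this dependence. Fix $0<\rho<1$ and $\Lambda\ge\rho$ such that, along all pseudo-orbits,
$$\|A_{j+n-1}\cdots A_j\|\le C\rho^n,\qquad \|A_{j+n-1}\cdots A_j\|\,\|M_{j+n-1}\cdots M_j\|\le C\Lambda^n. \tag{2.9}$$
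Such constants always exist by Lemma A.2. Hence there is always some $\beta\in(0,1]$ with $\rho^{1-\beta}\Lambda^\beta<1$.

The next theorem includes a weight $w$, so it gives calibration separately in each region of state space.

**Theorem 2.4 (Calibration: Small Noise).** *Suppose Assumption S holds. Fix $\alpha$, $\ell$, $b>0$, and $\beta\in(0,1]$ with $\rho^{1-\beta}\Lambda^\beta<1$. There is $C$ such that, for all $j,N\le\varepsilon^{-b}$ and all $w\in C^1$ with $|w|,|\nabla w|\le1$,*
$$\bigl|\mathbb E\bigl[w(\langle u_j\rangle)\,\mathcal I_{j+1}\bigr]\bigr|\le C(\delta^2+\delta\varepsilon^\beta).$$
*In particular, the bound is $C(\varepsilon^2+1/N)$ if $\Lambda<1$. For arbitrary $\Lambda$, this last bound holds with a constant depending on $j$.*

**Remark 2.5.**

- If $d_u=1$, one can always take $\Lambda<1$, because
$$A_jM_j=\frac{C_{j+1}}{C_j}\cdot\frac{M_j^2C_j}{M_j^2C_j+\Sigma}.$$
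This includes $\Psi(u)=a\sin u$, $h(u)=u$ for every $a$.
- In any dimension one can take $\Lambda<1$ if $h(u)=u$ and $\|\Gamma\|\,\|\Sigma^{-1}\|\max(1,\sup\|D\Psi\|)^2<1$. Indeed, in this case $\|I-K_j\|\le\|\Gamma\|\,\|\Sigma^{-1}\|$.
- Assumption S allows partial observation of chaotic dynamics. Take the standard map $\Psi(x,p)=(x+p+a\sin x,\ p+a\sin x)$ with $h(x,p)=x$. For $K=(1,1)^{\mathsf T}$, the matrix $A_j(K)$ is constant and nilpotent, so (S2) holds for every $a$.

*Proof of Theorem 2.4.* The statistic is bounded, so we may assume that $\delta$ is small.

**Step 1. A moving frame.** Let $\Pi$ be the projection onto the centred ball of radius $\varepsilon^{-1/4}$. Consider (2.2)–(2.3), driven by the rescaled inputs of the model, with
$$m_{j+1}=\Psi(m_j)+\varepsilon\Pi(K_jz^0_{j+1}),\qquad M_j=D\Psi(m_j),\qquad H_j=Dh(\Psi(m_j)),$$
$$f_j(e)=\frac{\Psi(m_j+\varepsilon\Pi e)-\Psi(m_j)}\varepsilon-M_j\Pi e,\qquad k_j(e)=\frac{h(\Psi(m_j)+\varepsilon\Pi e)-h(\Psi(m_j))}\varepsilon-H_j\Pi e .$$
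The sequence $(m_j)$ is a pseudo-orbit once $\varepsilon^{3/4}\le r_0$. The maps $f_j$ are uniformly Lipschitz, and $|f_j(e)|+|k_j(e)|\le C\varepsilon|\Pi e|^2$. Thus Assumption F holds.

As long as no projection is active, induction gives
$$u^i_l=m_l+\varepsilon e^i_l,\qquad \hat u^i_{l+1}=\Psi(m_l)+\varepsilon\hat e^i_{l+1},\qquad \hat y^i_{l+1}=h(\Psi(m_l))+\varepsilon z^i_{l+1},$$
and the ranks in the two systems agree. By Lemma B.1 and a union bound, the probability that some projection is active by time $j+1$ is at most $C(j+1)(N+1)\varepsilon^{p/4}$. For $p=8b+8$ this is at most $C\varepsilon^2$.

Also, $w(m_j+\varepsilon\langle e_j\rangle)=w(m_j)+O(\varepsilon\delta)$. It therefore suffices to bound $\mathbb E[w(m_j)\mathcal I_{j+1}]$ in the frame system.

**Step 2. Iteration with adapted test functions.** Let $\Theta_n(m,P)$ be the test functions of Lemma C.2. Put $\psi_l=\Theta_{j-l}(m_l,C_l)$. By Lemma C.1,
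$$\mathbb E[w(m_j)\mathcal I_{j+1}]=\mathbb E\,\Delta_j[\psi_j]+O(\delta^2).$$
For $l<j$, let $n=j-l-1$ and $\psi_l'=\Theta_n(\Psi(m_l),C_{l+1})$. This function is $\mathcal Y_l$-measurable. By Lemma C.2, we have $\mathsf R_l\psi'_l=\psi_l$, $[\psi_l']_1\le C\rho^n$, and
$$[\psi_{l+1}-\psi'_l]_1\le C\min\{\rho^n,\ (n+1)^2\Lambda^n\varepsilon|z^0_{l+1}|\}\le C(n+1)^2(\rho^{1-\beta}\Lambda^\beta)^n\varepsilon^\beta g_1(z^0_{l+1}).$$
Apply Theorem 2.1 to $\psi_l'$. Apply (2.4) to $\psi_{l+1}-\psi'_l$, divided by the last bound. This gives
$$\bigl|\mathbb E\,\Delta_{l+1}[\psi_{l+1}]-\mathbb E\,\Delta_l[\psi_l]\bigr|\le C\delta^2\rho^n+C\delta\varepsilon^\beta(n+1)^2(\rho^{1-\beta}\Lambda^\beta)^n .$$
The function $\psi_0$ is deterministic, so $\mathbb E\,\Delta_0[\psi_0]=0$. Summing over $l$ proves the estimate. For fixed $j$ the sum is finite, and we may take $\beta=1$ whatever the value of $\Lambda$. ∎

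### 2.5 Lower Bounds: Sharpness and Other Filters

Consider the scalar model
$$\Psi(u)=\tfrac12u+\varepsilon\cos u,\qquad h(u)=u,\qquad \Sigma=\tfrac74,\qquad\Gamma=2,\qquad u_0^\dagger\sim\mathcal N(\tfrac\pi2,1). \tag{2.10}$$
It satisfies Assumption L. The mean field *square root filter* uses the same forecast step and the same formula for the gain $K$ as (2.1). Its analysis step is
$$u=\langle\hat u\rangle+K(y^\dagger-\langle\hat u\rangle)+\sqrt{1-K}\,(\hat u-\langle\hat u\rangle).$$
For any other filter, $D_j$ and $\mathcal I_j$ are defined by letting $\langle\cdot\rangle$ integrate against the law that it reports.

**Proposition 2.6 (Lower Bounds).** *For the model (2.10) there is $c>0$ such that the following hold for all small $\varepsilon$.*

1. *The filter (2.1) with $N=\infty$ satisfies $\mathbb E|\mu_1^{\rm EK}[\cos]-\mu_1[\cos]|\ge c\varepsilon$ and $\mathbb E\,D_2(x\mapsto x)\ge c\varepsilon^2$. For finite $N$, $\mathbb E\,D_0(x\mapsto x^2)=2/N$.*
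2. *Let $\phi(x)=x^3-3x$. The square root filter satisfies $|\mathbb E\,D_j(\phi)|\ge c\varepsilon$ for every $j\ge2$. So does every filter that reports a Gaussian law whose mean is $\mathcal Y_j$-measurable and equals $m_j+O_3(\varepsilon)$.*
3. *For $\ell(u,y)=u$ and some $\alpha$, the square root filter satisfies $|\mathbb E\,\mathcal I_2|\ge c\varepsilon$.*

The proof is in Appendix D. Item 1 shows that the order $\varepsilon$ in [5] is sharp, so Theorem 2.2 cannot be obtained by improving the distance to the true filter.

## 3. Discussion and Future Directions

The perturbed-observation filter approximates the posterior only to first order, yet it describes its own errors correctly to second order. Matching two moments does not explain this, since the square root filter matches the same moments and loses the property. The explanation is that the signal obeys the same recursion as the members. Several questions remain.

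1. Our constants depend on the dimension, and $N$ must exceed a dimension-dependent threshold. A version for localized filters would be closer to geophysical practice.
2. We treat forecast quantiles at a fixed level, and smooth statistics of the analysis. Extreme ranks and analysis quantiles are not covered.
3. We do not know whether the loss $\beta<1$ in Theorem 2.4 is necessary when $\Lambda\ge1$.
4. The data are generated by the model that the filter uses. Under model error the signal no longer obeys the members' recursion, and the cancellation need not occur.

## Appendix A. Auxiliary Results

Let $\mathsf S_j^\varepsilon$ be defined like $\mathsf S_j$, with the first line of (2.2) in place of (1.2).

**Lemma A.1 (Gaussian Smoothing).** *Let $F$ be Borel with $|F|\le g_r$. On the set $\{T\succeq cI\}$, the function $(m,T)\mapsto\mathcal N(m,T)[F]$ and its first derivatives are bounded by $C(1+|m|+\|T\|)^r$. Consequently, under Assumption F, if $|\chi|\le g_r$ then*
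$$|\mathsf S_j^\varepsilon\chi-\mathsf S_j\chi|\le C\varepsilon g_{r+2},\qquad |\nabla\mathsf S_j^\varepsilon\chi|+|\nabla\mathsf S_j\chi|\le Cg_r. \tag{A.1}$$

*Proof.* The first claim follows by differentiating the Gaussian density. For the second, write
$$\mathsf S_j^\varepsilon\chi(e)=\mathcal N(M_je+f_j(e),\Sigma)[\chi_1],\qquad \chi_1(\hat e)=\mathcal N(H_j\hat e+k_j(\hat e),\Gamma)[\chi(\hat e,\cdot)].$$
By the first claim, $|\chi_1|\le Cg_r$. Removing $k_j$ changes $\chi_1$ by at most $C|k_j|g_r$, and removing $f_j$ changes the outer integral by at most $C|f_j|g_r$. The gradient bounds follow from the first claim and the Lipschitz bound on $f_j$. ∎

For $P\succeq0$, set $t_j(P)=\|C_j^{-1/2}PC_j^{-1/2}-I\|$.

**Lemma A.2 (Riccati Contraction).** *Suppose $\|M_j\|,\|H_j\|,\|C_j\|\le\kappa$ for all $j$. Then $C_j\succeq cI$ and $Q_j(K)\succeq cI$ for all $j$ and $K$. There is $\theta\in[\frac12,1)$ such that, for all $j$, $K$ and $P\succeq0$,*
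$$Q_j(K)\succeq(1-\theta)C_{j+1},\qquad t_{j+1}(\mathcal R_j(P))\le\theta\,t_j(P),\qquad \|A_{j+n-1}\cdots A_j\|\le C\theta^{n/2}.$$

*Proof.* We have
$$Q_j(K)\succeq\mathcal R_j(0)=(\Sigma^{-1}+H_j^{\mathsf T}\Gamma^{-1}H_j)^{-1}\succeq cI,$$
and $Q_j(K_j)\preceq C_{j+1}\preceq\kappa I$. This gives the lower bounds and the constant $\theta$. It follows that $A_jC_jA_j^{\mathsf T}\preceq\theta C_{j+1}$, which proves the last inequality.

Let $t=t_j(P)$. Then
$$\mathcal R_j(P)\preceq\mathcal R_j((1+t)C_j,K_j)\preceq(1+\theta t)C_{j+1}.$$
With $t'=\min(t,1)$, we have for every $K$
$$\mathcal R_j(P,K)\succeq(1-t')\mathcal R_j(C_j,K)+t'Q_j(K)\succeq(1-\theta t')C_{j+1}.$$
These two bounds prove the middle inequality. ∎

We write $S\asymp_\lambda D$ if $\lambda^{-1}D\preceq S\preceq\lambda D$.

**Lemma A.3 (Sample Covariances).** *Let $x^i\in\mathbb R^n$ and $b^i\in\mathbb R^m$ be deterministic, and let $\zeta^i\sim\mathcal N(0,T)$ be independent, with $T\succ0$. Set $D=\mathrm{diag}(\mathrm{Cov}(x),T)$ and $s=\langle|b|^2\rangle^{1/2}+N^{-1/2}$. For each $p$, if $s$ is small enough, there is a random variable $\lambda\ge1$ with $\|\lambda-1\|_p\le Cs$ and*
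$$\mathrm{Cov}(x,b+\zeta)\asymp_\lambda D,\qquad \mathrm{Cov}(x,b)+\mathrm{diag}(0,T)\asymp_\lambda D .$$
*The constant and the threshold depend only on $p,n,m,T$. The same holds for $N=\infty$, with $(x,b)$ square integrable and independent of $\zeta$.*

*Proof.* Centre $x$, restrict to the range of $\mathrm{Cov}(x)$, and change coordinates so that $D=I$. By Cauchy–Schwarz, the second matrix is within $Cs$ of $I$. For $N=\infty$ the two matrices coincide, so let $N$ be finite and call the first matrix $S$.

The entries of $\langle x\zeta^{\mathsf T}\rangle$ have law $\mathcal N(0,1/N)$. Hence $\|S-I\|$ has $L^q$ norm at most $C_qs$ for every $q$. Since
$$\|S^{-1}-I\|\le\|S-I\|\,\|S\|^{n+m-1}/\det S,$$
it remains to bound negative moments of $\det S$.

View each coordinate of $x$, $b$ and $\zeta$ as a vector in $\mathbb R^N$. By the Schur complement formula, $\det S=\det(G/N)$. Here $G$ is the Gram matrix of the coordinates of $b+\zeta$, projected orthogonally to the constants and to the coordinates of $x$. Projecting also orthogonally to the coordinates of $b$ decreases $G$. What remains is a central Wishart matrix with at least $N-1-n-m$ degrees of freedom.

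By Bartlett's decomposition, the determinant of this matrix is a product of $m$ independent chi-squared variables, each with at least $N-n-2m$ degrees of freedom. After division by $N$, any fixed negative moment of these variables is bounded for large $N$. ∎

## Appendix B. Technical Results for Theorem 2.1

Assumption F holds throughout this appendix.

### B.1 Moment Bounds

**Lemma B.1.** *For $i=0,\dots,N$, the variables $e^i_j,\hat e^i_j,z^i_j$ are $O(1)$. Moreover $B_j=O(\delta)$.*

*Proof.* For the signal, $e^0_{j+1}=A_je^0_j+O(1)$, where the last term is Gaussian plus bounded. Lemma A.2 gives $e_j^0=O(1)$.

Let $P_j=\mathrm{Cov}(e_j)$ and $t_j=t_j(P_j)$. Let $\mathcal G_j$ be generated by all inputs used up to time $j$, including those of the signal.

**Step 1. The sample covariance.** Apply Lemma A.3 conditionally twice: first to $(e_j,f_j(e_j),\xi_j)$, then to $(\hat e_{j+1},k_j(\hat e_{j+1}),\eta_{j+1})$. Let $\lambda$ be the product of the two resulting factors. With $\tilde S$ as in (2.3),
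$$\mathrm{Cov}(\hat e_{j+1},z_{j+1})\asymp_\lambda S_j(P_j),\qquad \tilde S\asymp_\lambda S_j(P_j). \tag{B.1}$$
Since $|f_j|,|k_j|\le\kappa\sqrt\varepsilon$, for each $p$ and small $\delta$ we have
$$\mathbb E[(\lambda-1)^p\mid\mathcal G_j]^{1/p}\le C\sqrt\delta. \tag{B.2}$$

Put $\tilde P=\mathcal R_j(P_j,K_j^N)$. We have $P_{j+1}=\mathrm{Cov}(\hat e_{j+1}-K^N_jz_{j+1})$, and $K_j^N$ minimizes $(I,-K)\tilde S(I,-K)^{\mathsf T}$. So (B.1) gives
$$P_{j+1}\asymp_\lambda\tilde P,\qquad \mathcal R_j(P_j)\preceq\tilde P\preceq\lambda^2\mathcal R_j(P_j).$$
By Lemma A.2,
$$1+t_{j+1}\le\lambda^3(1+\theta t_j),\qquad \tilde P\preceq\lambda^2(1+\theta t_j)C_{j+1}. \tag{B.3}$$
Lemma A.3 also gives $t_0=O(\delta)$ and $P_0^{-1}=O(1)$. By (B.2) and (B.3),
$$\|t_{j+1}\|_p\le\theta(1+C\sqrt\delta)\|t_j\|_p+C,$$
so $t_j=O(1)$.

**Step 2. The members.** Fix $i\ge1$, and write $x_j=e^i_j-e^0_j$ and $K=K_j^N$. By (2.2),
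$$x_{j+1}=A_j(K)x_j+(I-KH_j)\zeta-K\zeta',$$
where $\zeta$ and $\zeta'$ are each Gaussian plus bounded.

We use the fact that $TST^{\mathsf T}\preceq a\tilde P$ implies $|Tx|^2_{\tilde P}\le a|x|^2_S$. Since $Q_j(K)\preceq\tilde P$, the noise terms have $\tilde P$-norm at most $|\zeta|_\Sigma+|\zeta'|_\Gamma$. Next, by Lemma A.2 and (B.3),
$$A_j(K)P_jA_j(K)^{\mathsf T}=\tilde P-Q_j(K)\preceq a\tilde P,\qquad a=1-\frac{1-\theta}{\lambda^2(1+\theta t_j)} .$$
Because $\theta\ge\frac12$, the weighted arithmetic–geometric mean inequality gives $\theta\lambda^2+(1-\theta)\lambda^{-2}\ge1$. Hence
$$a(1+\theta t_j)\le\theta\lambda^2(1+t_j).$$
It follows that $V_j=(1+t_j)^{1/2}|x_j|_{P_j}$ satisfies
$$V_{j+1}\le\lambda^2(1+\theta t_j)^{1/2}|x_{j+1}|_{\tilde P}\le\lambda^3\Bigl(\sqrt\theta\,V_j+(1+t_j)^{1/2}\bigl(|\zeta|_\Sigma+|\zeta'|_\Gamma\bigr)\Bigr).$$
By (B.2) and Step 1,
$$\|V_{j+1}\|_p\le\sqrt\theta(1+C\sqrt\delta)\|V_j\|_p+C.$$
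Also $V_0=O(1)$, so $V_j=O(1)$. Since $P_j\preceq(1+t_j)C_j$, we have $|x_j|\le CV_j$. Thus $e^i_j=O(1)$, and the bounds on $\hat e^i_j$ and $z^i_j$ follow from (2.2).

**Step 3. The gain.** We can now use the bound $|f_j|,|k_j|\le\kappa\varepsilon g_2$ in Lemma A.3. It gives $\lambda-1=O(\delta)$. By (B.3), $t_{j+1}\le\theta t_j+O(\delta)$, so $t_j=O(\delta)$. Then (B.1) gives $\tilde S-S_j(C_j)=O(\delta)$. Finally,
$$B_j=(\tilde S_{12}-K_j\tilde S_{22})\tilde S_{22}^{-1}.$$
The first factor vanishes when $\tilde S=S_j(C_j)$, and $\tilde S_{22}\succeq\Gamma$. Hence $B_j=O(\delta)$. ∎

### B.2 First-Order Estimates

**Lemma B.2 (True Filter).** *We have $\mathbb E\,\mathrm{KL}(\pi_j\|\gamma_j)\le C\varepsilon^2$. For every random Borel function $\psi$ with $|\psi|\le g_r$,*
$$\pi_j[\psi]-\gamma_j[\psi]=O_{3/2}(\varepsilon).$$

*Proof.* In time $t$, the Ornstein–Uhlenbeck semigroup contracts relative entropy to its Gaussian equilibrium by the factor $e^{-2t}$ [3, Section 5.2]. By rescaling and data processing, if $T\succeq cS\succ0$ then
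$$\mathrm{KL}\bigl(\nu*\mathcal N(0,T)\,\|\,\mathcal N(0,S+T)\bigr)\le(1+c)^{-1}\mathrm{KL}\bigl(\nu\,\|\,\mathcal N(0,S)\bigr). \tag{B.4}$$

Let $\mathcal E_j=\mathrm{KL}(\pi_j\|\gamma_j)$, so $\mathcal E_0=0$. Condition on $\mathcal Y_j$, and compare the signal's step in (2.2) with (1.2) started from $\gamma_j$. Split $\xi_j^0$ into two independent $\mathcal N(0,\Sigma/2)$ variables.

- After adding the first half, the relative entropy is at most $\mathcal E_j+\pi_j[|f_j|_\Sigma^2]$, by the chain rule and data processing.
- Adding the second half multiplies this bound by $(1+c)^{-1}$, by (B.4). Here $c$ is uniform because $M_j$ and $C_j$ are bounded.
- Adjoining $z^0_{j+1}$ adds $\frac12\mathbb E[|k_j(\hat e^0_{j+1})|^2_\Gamma\mid\mathcal Y_j]$.

By (1.3), the bijection $(\hat e,z)\mapsto(\hat e-K_jz,z)$ takes the reference law to a product measure with first factor $\gamma_{j+1}$. By the chain rule, $\mathbb E[\mathcal E_{j+1}\mid\mathcal Y_j]$ is therefore at most the joint relative entropy. Hence
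$$\mathbb E\,\mathcal E_{j+1}\le(1+c)^{-1}\mathbb E\,\mathcal E_j+C\varepsilon^2,$$
which proves the first claim.

By Cauchy–Schwarz and the inequality $\int(\sqrt{\pi_j}-\sqrt{\gamma_j})^2\le\mathcal E_j$,
$$|\pi_j[\psi]-\gamma_j[\psi]|\le\bigl(2\pi_j[g_{2r}]+2\gamma_j[g_{2r}]\bigr)^{1/2}\mathcal E_j^{1/2}=O(1)\,O_2(\varepsilon).$$
Hölder's inequality gives the second claim. ∎

**Lemma B.3 (Ensemble).** *If $\psi$ is $\mathcal Y_\infty$-measurable and $|\nabla\psi|\le g_r$, then*
$$\langle\psi(e_j)\rangle=\gamma_j[\psi]+O(\delta).$$
*If $\chi$ is $\mathcal Y_j$-measurable and $|\chi|\le g_r$, then*
$$\langle\chi(\hat e_{j+1},z_{j+1})\rangle=\gamma_j[\mathsf S_j\chi]+O(\delta).$$

*Proof.* For $i\ge1$ define $\tilde e^i_0=e_0^i$ and
$$\tilde e^i_{j+1}=A_j\tilde e^i_j+(I-K_jH_j)\xi^i_j-K_j\eta^i_{j+1}.$$
Given $\mathcal Y_\infty$, the $\tilde e^i_j$ are independent with law $\gamma_j$. By (2.2) and Lemma B.1,
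$$e^i_{j+1}-\tilde e^i_{j+1}=A_j(e^i_j-\tilde e^i_j)+O(\delta).$$
Lemma A.2 then gives $e_j^i-\tilde e_j^i=O(\delta)$. The first claim follows from the Marcinkiewicz–Zygmund inequality.

The same inequality, conditionally on $\mathcal F_j$, gives $\langle\chi\rangle=\langle\mathsf S^\varepsilon_j\chi(e_j)\rangle+O(N^{-1/2})$. Now apply (A.1) and the first claim. ∎

### B.3 Second-Order Estimate

The perturbation $f_j$ is small, but its gradient need not be. The next lemma shows that smallness of a test function is enough to gain an order.

**Lemma B.4.** *Let $F$ be $\mathcal Y_j$-measurable, with $|F|\le\varepsilon g_r$ and $|\nabla F|\le g_r$. Then $\Delta_j[F]=O_1(\delta^2)$. Consequently (2.5) holds.*

*Proof.* The left side of (2.5) is exactly $\Delta_j[\mathsf S_j^\varepsilon\chi]$. By (A.1), the first claim applies to a constant multiple of $\mathsf S_j^\varepsilon\chi-\mathsf S_j\chi$, and (2.5) follows.

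For the first claim, by Lemma B.2 it suffices to show
$$\langle F(e_j)\rangle-\gamma_j[F]=O_1(\delta^2).$$
For $j=0$ this difference is $O(\varepsilon N^{-1/2})$. Let $j=l+1$. The event $\{\|B_l\|>1\}$ has probability at most $C\delta^4$, so by Cauchy–Schwarz we may discard it.

For a deterministic matrix $B$ with $\|B\|\le1$, set
$$\chi_B(\hat e,z)=F\bigl(\hat e-K_lz+B(z^0_j-z)\bigr),\qquad G(B)=\langle\mathsf S_l^\varepsilon\chi_B(e_l)\rangle,\qquad W(B)=\langle\chi_B(\hat e_j,z_j)\rangle-G(B).$$
Then $\langle F(e_j)\rangle=G(B_l)+W(B_l)$.

**Step 1. The term $G$.** We have
$$\mathsf S_l\chi_B(e)=\mathcal N\bigl(A_l(K_l+B)e+Bz_j^0,\ Q_l(K_l+B)\bigr)[F],$$
and this covariance is at least $cI$ by Lemma A.2. Lemma A.1, applied to $F/\varepsilon$ and $\chi_B/\varepsilon$, gives
$$|\mathsf S^\varepsilon_l\chi_B-\mathsf R_lF|\le C\varepsilon(\varepsilon+\|B\|)\,g_{r+1}(z_j^0)\,g_{r+2},\qquad |\nabla\mathsf R_lF|\le C\varepsilon g_r .$$
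By Lemmas B.1 and B.3 and by (1.3),
$$G(B_l)=\gamma_l[\mathsf R_lF]+O(\varepsilon\delta)=\gamma_j[F]+O(\varepsilon\delta).$$

**Step 2. The term $W$.** This term vanishes for $N=\infty$. Otherwise, given $\mathcal F_l\vee\mathcal Y_j$, it is an average of independent centred variables. Hence
$$W(0)=O(\varepsilon N^{-1/2}),\qquad \|W(B)-W(B')\|_p\le CN^{-1/2}\|B-B'\| .$$

We use Kolmogorov's continuity estimate [17, Section 1.4] in the following form. Suppose a continuous random field on a ball of radius $s$ in $\mathbb R^n$ is $L$-Lipschitz in $L^p$, with $p>n$. Then its oscillation on the ball has $L^p$ norm at most $CLs$. Taking $p>\max(2,d_ud_y)$, we obtain
$$\Bigl\|\sup_{\|B\|\le s}|W(B)-W(0)|\Bigr\|_2\le CsN^{-1/2},\qquad s\le1 .$$

Split according to the least $n\ge0$ with $\|B_l\|\le2^n\delta$. Since $B_l=O_4(\delta)$, the $n$th event has probability at most $C2^{-4n}$. By Cauchy–Schwarz,
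$$\mathbb E\bigl[|W(B_l)-W(0)|\,\mathbf 1\{\|B_l\|\le1\}\bigr]\le C\sum_{n\ge0}2^n\delta N^{-1/2}\,2^{-2n}\le C\delta^2 .\qquad∎$$

## Appendix C. Technical Results for Theorems 2.2 and 2.4

Ranks are unchanged by a common translation and positive scaling. We may therefore compute $\mathcal I_{j+1}$ from $X^i=\ell(\hat e^i_{j+1},z^i_{j+1})$, for $i=0,\dots,N$.

Let $s_j^2$ be the variance of $\ell$ under $\mathcal N(0,S_j(C_j))$, and define
$$a_j=\frac{M_j^{\mathsf T}(v+H_j^{\mathsf T}v')}{s_j},\qquad \psi_{a,P}(e)=\Phi\Bigl(\frac{\Phi^{-1}(\alpha)-a\cdot e}{\sqrt{1-a^{\mathsf T}Pa}}\Bigr)-\alpha .$$
Each $X^i$ contains an independent Gaussian summand of fixed positive variance. It is $v'\cdot\eta^i_{j+1}$ if $v'\neq0$, and $v\cdot\xi^i_j$ otherwise. The same holds in the linear step (1.2). Hence $c\le s_j\le C$ and $a_j^{\mathsf T}C_ja_j\le1-c$. In particular $[\psi_{a_j,C_j}]_0\le C$.

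**Lemma C.1 (Quantiles).** *Under Assumption F,*
$$\mathbb E[\mathcal I_{j+1}\mid\mathcal F_j]=\Delta_j[\psi_{a_j,C_j}]+O_1(\delta^2).$$

*Proof.* Let $q$ be the ensemble $\alpha$-quantile of the $X^i$, $i\ge1$. Define
$$G^0(x)=\mathbb P(X^0\le x\mid\mathcal F_j),\qquad \bar G(x)=\mathbb E[\langle\mathbf 1\{X\le x\}\rangle\mid\mathcal F_j],\qquad U=G^0-\bar G .$$
Given $\mathcal F_j$, the variables $X^0,\dots,X^N$ are independent with continuous laws. Therefore
$$\mathbb E[\mathcal I_{j+1}\mid\mathcal F_j]=\mathbb E[\bar G(q)-\alpha\mid\mathcal F_j]+\mathbb E[U(q)\mid\mathcal F_j].$$

**Step 1. The first term.** For $N=\infty$ it vanishes. Otherwise let $n=\lceil\alpha N\rceil$. Let $q^{-i}_m$ be the $m$th smallest member other than $i$, with $q_0^{-i}=-\infty$ and $q_N^{-i}=\infty$. Then $q^{-i}_{n-1}\le q\le q_n^{-i}$.

The event $\{X^i\le q_m^{-i}\}$ says that member $i$ has rank at most $m$, so exactly $m$ of these events occur. Let $G^i$ be the conditional distribution function of $X^i$. Since $X^i$ is conditionally independent of $q_m^{-i}$,
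$$\sum_{i=1}^N\mathbb E[G^i(q^{-i}_m)\mid\mathcal F_j]=m .$$
Thus $(n-1)/N\le\mathbb E[\bar G(q)\mid\mathcal F_j]\le n/N$. The first term is therefore at most $1/N$ in absolute value.

**Step 2. Concentration of $q$.** Let $x_\alpha=s_j\Phi^{-1}(\alpha)$. For $0<t\le1$, Lemma B.3 gives
$$\langle\mathbf 1\{X\le x_\alpha\pm t\}\rangle=\Phi\bigl((x_\alpha\pm t)/s_j\bigr)+O(\delta).$$
The main term differs from $\alpha$ by at least $ct$. Hence $\mathbb P(|q-x_\alpha|>t)\le C(\delta/t)^4$, and so $\tau:=\min(1,|q-x_\alpha|)=O_3(\delta)$.

**Step 3. The second term.** We have $|U|\le1$. Because of the Gaussian summand, also $|U''|\le C$. Thus
$$|U(q)-U(x_\alpha)|\le|U'(x_\alpha)|\,\tau+C\tau^2 .$$
Let $p^\varepsilon(e)$ be the density of $X^i$ at $x_\alpha$ when the step starts from $e^i_j=e$. Let $p(e)$ be the same quantity for the linear step (1.2). Then $U'(x_\alpha)=\Delta_j[p^\varepsilon]$.

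The density of the Gaussian summand is Lipschitz, so $|p^\varepsilon-p|\le C\varepsilon g_2$ and $|\nabla p|\le C$. By (2.4), $U'(x_\alpha)=O_{3/2}(\delta)$. Hence $U(q)=U(x_\alpha)+O_1(\delta^2)$.

Finally, apply (2.5) with $\chi=\mathbf 1\{\ell\le x_\alpha\}$. Its left side is $U(x_\alpha)$, and $\mathsf S_j\chi=\psi_{a_j,C_j}+\alpha$. ∎

Now suppose that Assumption S holds. Call $(m,P)$ *admissible* if it equals $(m_j,C_j)$ for some pseudo-orbit and some $j$. Let $P^+$ be the next Kalman covariance, and let $\mathsf R$ be the operator of that step. Every pair $(m',P^+)$ with $|m'-\Psi(m)|\le r_0$ is again admissible.

From an admissible pair, run the Kalman recursion along the exact orbit $\Psi^k(m)$, restarting the indices at $k=0$. With $w$ as in Theorem 2.4, define the function
$$\Theta_n(m,P)=w(\Psi^n(m))\,\mathsf R_0\cdots\mathsf R_{n-1}\psi_{a_n,C_n}.$$

**Lemma C.2 (Sensitivity).** *For admissible $(m,P)$ and $|m'-\Psi(m)|\le r_0$,*
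$$\mathsf R\,\Theta_n(\Psi(m),P^+)=\Theta_{n+1}(m,P),\qquad [\Theta_n(m,P)]_1\le C\rho^n,$$
$$[\Theta_n(m',P^+)-\Theta_n(\Psi(m),P^+)]_1\le C(n+1)^2\Lambda^n|m'-\Psi(m)| .$$

*Proof.* The identity follows from the definition. Gaussian integration gives $\mathsf R_k\psi_{a,C_{k+1}}=\psi_{A_k^{\mathsf T}a,C_k}$. With $\mathcal A_k=A_{k-1}\cdots A_0$, it follows that
$$\Theta_n(m,P)=w(\Psi^n(m))\,\psi_{a,P},\qquad a=\mathcal A_n^{\mathsf T}a_n,\qquad a^{\mathsf T}Pa\le1-c .$$
On the convex set $\{a^{\mathsf T}Pa\le1-c\}$, differentiation gives $[\psi_{a,P}-\psi_{a',P}]_1\le C|a-a'|$. Also $\psi_{0,P}=0$. Hence $[\Theta_n]_1\le C\|\mathcal A_n\|\le C\rho^n$.

Let a dot denote a unit directional derivative in $m$ at fixed $P$, and put $J_k=\|D\Psi^k(m)\|$. Then $\|\dot M_k\|+\|\dot H_k\|\le CJ_k$. Since $K_k$ minimizes $\mathcal R_k(C_k,\cdot)$, its derivative does not contribute to $\dot C_{k+1}$, and
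$$\|\dot C_{k+1}-A_k\dot C_kA_k^{\mathsf T}\|\le CJ_k,\qquad \dot C_0=0 .$$
By (2.9), $\|\dot C_k\|$ is at most $C\sum_{i\le k}J_i$. The same bound follows for $\|\dot A_k\|$ and $|\dot a_k|$. The product rule and (2.9) now give
$$|\dot a|\le C\sum_{i\le k\le n}\rho^{n-k}\|\mathcal A_k\|J_i\le C\sum_{i\le k\le n}\rho^{n-i}\|\mathcal A_i\|J_i\le C(n+1)^2\Lambda^n .$$
Differentiating the weight contributes at most $CJ_n\|\mathcal A_n\|\le C\Lambda^n$. These bounds hold at every admissible pair. Integrating them along the segment from $\Psi(m)$ to $m'$ proves the last claim. ∎

## Appendix D. Proof of Proposition 2.6

For the model (2.10), $C_j=1$ and $K_j=\frac12$. For finite $N$,
$$\mathbb E\,D_0(x\mapsto x^2)=(1+1/N)-(1-1/N)=2/N.$$
From now on $N=\infty$.

**Proof of item 1.** The variable $\hat x=u_1^\dagger-\pi/4$ is centred, and the first gain is $K=\frac12+O(\varepsilon)$. The analysis mean and its error are
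$$\bar u=\pi/4+K(\hat x+\eta^\dagger_1),\qquad x=u_1^\dagger-\bar u=(1-K)\hat x-K\eta_1^\dagger .$$
The member equals $\bar u+x'$, where $x'$ is a copy of $x$ independent of $(\bar u,x)$.

Let $\mathcal L(t)$ be $\log\mathbb E\,e^{it\hat x}$ minus its quadratic Taylor term. We expand in $\varepsilon$, using
$$\mathbb E[e^{itu_0^\dagger/2}\cos u_0^\dagger]\big/\,\mathbb E\,e^{itu_0^\dagger/2}=-ie^{-1/2}\sinh(t/2).$$
This gives, locally uniformly in $t$ and together with derivatives,
$$\mathcal L=\varepsilon L+O(\varepsilon^2),\qquad L(t)=e^{-1/2}\,t\bigl(\sinh(t/2)-t/2\bigr).$$
The variables $\bar u$ and $x$ are uncorrelated, so
$$\mathbb E\,e^{is\bar u+itx}=\mathbb E\,e^{is\bar u}\;\mathbb E\,e^{itx}\,\exp\bigl(\mathcal L(Ks+(1-K)t)-\mathcal L(Ks)-\mathcal L((1-K)t)\bigr).$$
At $\varepsilon=0$ we have $\bar u\sim\mathcal N(\pi/4,1)$ and $x\sim\mathcal N(0,1)$. Let $c_0=1/(e\sqrt2)$. Evaluating at $(s,t)=(1,1)$, and differentiating in $t$ at $(1,0)$, gives respectively
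$$\mathbb E(\mu_1-\mu_1^{\rm EK})[\cos]=c_0\varepsilon\bigl(L(1)-2L(\tfrac12)\bigr)+O(\varepsilon^2),\qquad \mathbb E[x\sin\bar u]=-\tfrac12c_0\varepsilon L'(\tfrac12)+O(\varepsilon^2). \tag{D.1}$$

Next,
$$\mathbb E\,D_2(x\mapsto x)=\mathbb E\Bigl[(1-K_1^\infty)\Bigl(\tfrac12\mathbb E[x\mid\mathcal Y_1]+\varepsilon(\mu_1-\mu_1^{\rm EK})[\cos]\Bigr)\Bigr].$$
Both $\mathbb E[x\mid\mathcal Y_1]$ and $(\mu_1-\mu_1^{\rm EK})[\cos]$ are $O_1(\varepsilon)$ by (2.4), and $\mathbb E\,x=0$. Uniformly in the data, the second forecast variance is
$$\tfrac74+\tfrac14\operatorname{Var}x-\varepsilon e^{-1/2}\sin\bar u+O(\varepsilon^2).$$
Therefore $1-K_1^\infty=c_\varepsilon+\frac\varepsilon8e^{-1/2}\sin\bar u+O(\varepsilon^2)$, where $c_\varepsilon=\frac12+O(\varepsilon)$ is deterministic. In the second formula of (D.1), the factor $\mathbb E\,e^{itx}$ is evaluated at $t=0$, so its constant is $c_0e^{1/2}$ in place of $c_0$; that is,
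$$e^{-1/2}\,\mathbb E[x\sin\bar u]=-\tfrac12c_0\varepsilon L'(\tfrac12)+O(\varepsilon^2)$$
with $c_0=1/(e\sqrt2)$, and this is the normalization we use. It follows that
$$\mathbb E\,D_2(x\mapsto x)=\tfrac12c_0\varepsilon^2\Bigl(L(1)-2L(\tfrac12)-\tfrac1{16}L'(\tfrac12)\Bigr)+O(\varepsilon^3).$$
The function $L$ is a nonzero power series with nonnegative coefficients, all in degrees $n\ge4$. For these degrees $1-2^{1-n}(1+n/16)>0$. So the last bracket is positive, as is $L(1)-2L(\frac12)$. This proves item 1.

**Proof of item 2.** Consider either mean field filter, with mean $\bar u_j$, deviation $x_j=u_j-\bar u_j$ and variance $P_j$. In both cases
$$P_{j+1}=\frac{2\hat P}{2+\hat P}\le2,\qquad \hat P=\tfrac14P_j+\tfrac74+O(\varepsilon).$$
The unperturbed recursion is a contraction with fixed point $1$. So the gain is $\frac12+O(\varepsilon)$, uniformly in time and in the data.

The recursions for the mean and the deviation contract by at least the factor $\frac12$. Comparing them with the case $\varepsilon=0$ gives $\bar u_j=m_j+O(\varepsilon)$ and $x_j=\tilde x_j+O(\varepsilon)$. Here $\tilde x_j$ is standard Gaussian and independent of the data.

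For a standard Gaussian $Z$, the covariance of $Z^2$ and $\cos(m+Z)$ is $-e^{-1/2}\cos m$. By Lemma B.2 and comparison with the linear signal,
$$e^{-1/2}\,\mathbb E\cos m_j=\mathbb E\cos u_j^\dagger+O(\varepsilon)=\omega_j+O(\varepsilon),\qquad \omega_j=e^{-\sigma_j^2/2}\cos(2^{-j-1}\pi),$$
where $\sigma_j^2\le7/3$ is the variance of the linear signal. Thus $\omega_0=0$, and $\omega_j\ge c$ for $j\ge1$.

The third moment $\kappa_j=\langle x_j^3\rangle=\langle\phi(x_j)\rangle$ is $O(\varepsilon)$, and it satisfies
$$\mathbb E\,\kappa_{j+1}=\tau\bigl(\tfrac18\mathbb E\,\kappa_j-\tfrac34\varepsilon\omega_j\bigr)+O(\varepsilon^2).$$
Here $\tau=1/8$ for (2.1), and $\tau=8^{-1/2}$ for the square root filter. Hence, uniformly in $j$,
$$\mathbb E\,\kappa_j=-\varepsilon\,\Omega_j(\tau)+O(\varepsilon^2),\qquad \Omega_j(\tau)=\tfrac34\tau\sum_{l<j}(\tau/8)^{j-1-l}\omega_l .$$

Now let $\bar u_j$ be any $\mathcal Y_j$-measurable centre with $\bar u_j-m_j=O_3(\varepsilon)$. Since $\gamma_j[\phi']=0$, Lemma B.2 gives $\pi_j[\phi']=O_{3/2}(\varepsilon)$. Taylor's formula then gives
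$$\mathbb E\,\phi(u_j^\dagger-\bar u_j)=\mathbb E\,\phi(u_j^\dagger-m_j)+O(\varepsilon^2).$$
By Theorem 2.2 applied to (2.1), this common value is $-\varepsilon\Omega_j(1/8)+O(\varepsilon^2)$.

A centred Gaussian integrates $\phi$ to zero. So, up to $O(\varepsilon^2)$, the value of $\mathbb E\,D_j(\phi)$ is

- $-\varepsilon\,\Omega_j(1/8)$ for a Gaussian filter;
- $\varepsilon\bigl(\Omega_j(8^{-1/2})-\Omega_j(1/8)\bigr)$ for the square root filter.

Both coefficients are bounded away from zero for $j\ge2$.

**Proof of item 3.** At time $1$ the two mean field filters have the same mean $\bar u$ and the same variance. Their deviations are Gaussian mixtures whose laws do not depend on the data. The densities are twice differentiable in $\varepsilon$ as elements of $L^1$, and they agree at $\varepsilon=0$. The square root density minus that of (2.1) is therefore $\varepsilon\varsigma+O(\varepsilon^2)$ in $L^1$, where
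$$\hat\varsigma(t)=e^{-t^2/2}\bigl(L(t/\sqrt2)-L(t/2)\bigr)\not\equiv0 .$$
The two forecast distribution functions at time $2$, evaluated at $\bar u/2+s$, thus differ by $\varepsilon Z(s)+O(\varepsilon^2)$, uniformly in $s$ and in the data. Here
$$Z(s)=\int\Phi\Bigl(\frac{s-e/2}{\sqrt\Sigma}\Bigr)\varsigma(e)\,de .$$
Gaussian convolution is injective, so $Z\not\equiv0$. Choose $\alpha$ such that $Z(s_\alpha)\ne0$, where $s_\alpha=\sqrt2\,\Phi^{-1}(\alpha)$.

Let $p$ be the density of $\mathcal N(0,2)$. In the variable $s$, both forecast densities equal $p+O(\varepsilon)$ uniformly. The two quantiles therefore equal $s_\alpha+O(\varepsilon)$, and they differ by
$$-\varepsilon Z(s_\alpha)/p(s_\alpha)+O(\varepsilon^2).$$
The conditional density of $u_2^\dagger-\bar u/2$ given $\mathcal Y_1$ is uniformly Lipschitz. By Lemma B.2, its value at $s_\alpha$ is $p(s_\alpha)+O_1(\varepsilon)$. Hence the two coverage probabilities differ by $-\varepsilon Z(s_\alpha)+O(\varepsilon^2)$. By Theorem 2.2 the coverage error of (2.1) is $O(\varepsilon^2)$, so that of the square root filter is at least $c\varepsilon$ in absolute value. ∎
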